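\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tphi}{\widetilde{\phi}}
\DeclareMathOperator{\supp}{supp}

\title{The minimal null control time of a one-dimensional parabolic cascade with first order coupling: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two parabolic equations on an interval, with the same bounded measurable coefficients, coupled in cascade by terms of order zero and one. The first equation is controlled on an open set $\omega$. We give a short proof of Dupouy's formula for the minimal null control time, when the system is approximately controllable, the coupling vanishes in $\omega$, and $\omega$ has finitely many components. We show that the formula is false for general open sets, and prove a variant valid for every non-empty open set and every position of the coupling. The same tools characterize approximate controllability. The proofs use neither the adjoint system nor generalized eigenfunctions, and they quote no controllability result.
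\end{abstract}

\section{Introduction}

\subsection{Presentation of the problem}

Two basic questions arise for a parabolic control system
\[
\partial_t y+\mathcal{A}y=\mathcal{B}v,\qquad y(0)=y^0 .
\]
The first is whether the control $v$ can bring the state $y$ arbitrarily near a given target. The second is whether it can bring the state exactly to rest. When there are fewer controls than equations, the second task may take a positive minimal time. The purpose of this paper is to compute this time by elementary means for a cascade of two equations.

\subsection{The cascade of two equations}

Let $\omega\subset(0,\pi)$ be open and non-empty, $p\in W^{1,\infty}(0,\pi)$ and $q\in L^\infty(0,\pi)$. We study
\begin{equation}\label{eq:S}
\left\{
\begin{aligned}
\partial_t y_1+\LL y_1&=v,\\
\partial_t y_2+\LL y_2&=-p\,\partial_x y_1-q\,y_1,\\
y(\cdot,0)=y(\cdot,\pi)&=0,\qquad y(0,\cdot)=y^0\in L^2(0,\pi)^2 .
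\end{aligned}
\right.
\end{equation}
A \emph{control} is a function $v\in L^2((0,T)\times(0,\pi))$ that vanishes for $x\notin\omega$. The operator is $\LL=-\partial_x(\gamma\,\partial_x\cdot)+\gamma_0$, with $\gamma,\gamma_0\in L^\infty(0,\pi)$, $\inf\gamma>0$, and domain $\mathcal{D}(\LL)=\{h\in H^1_0:\LL h\in L^2\}$. All coefficients are real. Solving the two equations in turn gives a unique solution in $C^0([0,T];L^2)^2\cap L^2(0,T;H^1_0)^2$, which depends continuously on $(y^0,v)$. We write $\|\cdot\|$ for $L^2$ norms and $(\cdot,\cdot)$ for the scalar product of $L^2(0,\pi)$.

\begin{itemize}
\item \emph{Approximate controllability} at time $T$ means that, for every $y^0$, the attainable states $y(T)$ are dense in $L^2(0,\pi)^2$.
\item \emph{Null controllability} at time $T$ means that, for every $y^0$, some control gives $y(T)=0$. The \emph{minimal null control time} is the $T_0\in[0,+\infty]$ such that this holds for $T>T_0$ and fails for $T<T_0$.
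\end{itemize}

Let $\lambda_1<\lambda_2<\cdots$ be the eigenvalues of $\LL$ and $(\phi_k)$ an orthonormal basis of eigenfunctions. Let $\tphi_k$ be the solution of $\LL\varphi=\lambda_k\varphi$ with $\varphi(0)=1$ and $(\gamma\varphi')(0)=0$. Set
\[
G_k=q\phi_k-(p\phi_k)',\qquad
I_k=(G_k,\phi_k)=\int_0^\pi\Big(q-\frac{p'}2\Big)\phi_k^2,\qquad
F_k=I_k\phi_k-G_k .
\]
Let $K=\overline{(0,\pi)\setminus\omega}$. A connected component $J$ of $K$ is called \emph{interior} if $J\cap\{0,\pi\}=\emptyset$. With $J$ ranging over the components of $K$ and $\sup\emptyset=0$, define the seminorm
\[
\NN_k(F)=\max\Big\{\sup_{J}\Big|\int_JF\phi_k\Big|,\ \sup_{J\text{ interior}}\Big|\int_JF\tphi_k\Big|\Big\}.
\]
Our main goal is the following result of A.~Dupouy \cite[Theorem 4.2]{dupouy}.

\begin{theorem}\label{th:main}
Assume that $\omega$ has finitely many components and $(\supp p\cup\supp q)\cap\omega=\emptyset$. Then \eqref{eq:S} is approximately controllable if and only if $\NN_k(F_k)\neq0$ for all $k$. In that case its minimal null control time is
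\begin{equation}\label{eq:T0}
T_0=\limsup_{k\to\infty}\frac{-\ln\NN_k(F_k)}{\lambda_k}.
\end{equation}
\end{theorem}

The wording differs from \cite{dupouy} in two places. First, no condition on the components of $\omega$ is written there. Some condition is necessary, since Section~\ref{sec:ex} gives an open set for which \eqref{eq:T0} is false. Theorem~\ref{th:NC} gives the minimal time for all non-empty open sets. Second, \cite[Definition 4]{dupouy} writes $\psi_{\lambda_k}$ in place of $\tphi_k$, and this letter has two meanings in that paper. We read it as a second solution of the homogeneous equation, in agreement with Definition~3 and the proof of Theorem~2.2 there; see also Remark~\ref{rk:psi}.

\medskip
The earlier proofs of such formulas \cite{akbgt,duprez,bm,dupouy,lpt} go through the adjoint system. They need its generalized eigenfunctions, the completeness of these functions, estimates of them on $\omega$, and a moment problem containing both $e^{-\lambda_kt}$ and $te^{-\lambda_kt}$. We dispense with all four. Once $y_1$ has been brought to zero, $y_2$ must be steered by trajectories $u$ of the first equation that go from $0$ to $0$. The $k$-th mode of $y_2$ sees only the function $h=\int e^{\lambda_kt}u(t)\,dt$. Our main observation is that the functions so obtained are exactly those $h\in\mathcal{D}(\LL)$ with $\LL h=\lambda_kh$ outside $\omega$. On each component of $K$ such an $h$ is a combination of $\phi_k$ and $\tphi_k$, which explains $\NN_k$.

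Section~\ref{sec:tools} proves this observation and the scalar facts behind it. Section~\ref{sec:AC} treats approximate controllability, and Section~\ref{sec:NC} null controllability.

\section{Spectral properties of the scalar operator and main tools}\label{sec:tools}

Multiplying $(y,v)$ by $e^{-ct}$ adds $c$ to $\gamma_0$ and to each $\lambda_k$, and affects neither the controllability properties nor the upper limits that we consider. So we assume $\gamma_0\ge1$. The min-max principle then gives $\lambda_k\ge1+k^2\inf\gamma$, so that $\sum_k e^{-\varepsilon\lambda_k}<\infty$ for all $\varepsilon>0$.

Constants may depend on the coefficients, on $\omega$, and on fixed times and cut-offs, but never on $k$ or on the functions being estimated. We write
\[
a_k\lesssim b_k\quad\text{if, for every $\varepsilon>0$, there is $C_\varepsilon$ such that } a_k\le C_\varepsilon e^{\varepsilon\lambda_k}b_k\ \text{ for all }k,
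\]
and $a_k\approx b_k$ if $a_k\lesssim b_k\lesssim a_k$. For a scalar or vector valued function of time, extended by zero outside its interval of definition, we put $\widehat f(z)=\int_\R e^{zt}f(t)\,dt$.

\subsection{Eigenfunctions and biorthogonal family}

We use two elementary bounds. The energy estimate and the identity $(\gamma h')'=\gamma_0h-\LL h$ bound $h$ and $\gamma h'$ in $H^1$, whence
\begin{equation}\label{eq:sob}
\|h\|_\infty+\|\gamma h'\|_\infty\le C\|\LL h\|,\qquad h\in\mathcal{D}(\LL).
\end{equation}
If $\LL\varphi=z\varphi$, with $z\in\mathbb{C}$ and no boundary condition, then $(\varphi,\gamma\varphi'/\sqrt{1+|z|})$ solves a first order system whose matrix is $O(\sqrt{1+|z|})$. By Gronwall's lemma,
\begin{equation}\label{eq:gron}
(|\varphi|+|\gamma\varphi'|)(x)\le Ce^{C\sqrt{|z|}}\,(|\varphi|+|\gamma\varphi'|)(x'),\qquad x,x'\in[0,\pi].
\end{equation}
Thus $\phi_k$, $\tphi_k$, their first derivatives and $G_k$ are $\lesssim1$ in $L^\infty$. Since $\|\phi_k\|=1$, the number $c_k=(\gamma\phi_k')(0)$ satisfies $|c_k|\approx1$.

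\begin{definition}
Let $H_k=\{h\in\mathcal{D}(\LL):\ \LL h=\lambda_kh\text{ a.e. outside }\omega\}$, and
\[
\|h\|_k=\|h\|+\|(\LL-\lambda_k)h\|,\qquad
m_k=\sup\big\{|(h,G_k)|:\ h\in H_k,\ \|h\|_k\le1\big\}.
\]
\end{definition}

A \emph{cut-off} is a Lipschitz function $\chi$ on $[0,\pi]$ with $\gamma\chi'\in C_c^\infty(\omega)$. By integrating $\theta/\gamma$ for a suitable bump function $\theta\geq0$, one gets a cut-off that increases from $0$ to $1$ within any prescribed open interval of $\omega$.

\begin{lemma}\label{lem:H}
\begin{enumerate}
\item If $\chi$ is a cut-off, then $\chi\phi_k\in H_k$ and $\|\chi\phi_k\|_k\lesssim1$. The same holds for $\chi\tphi_k$ if $\chi(0)=\chi(\pi)=0$.
\item Let $h\in H_k$ and let $J$ be a component of $K$ of positive length. Then $h=a\phi_k+b\tphi_k$ on $J$, with $|a|+|b|\lesssim\|h\|_k$, and $b=0$ unless $J$ is interior.
\item $\|\phi_k\|_{L^2(\omega)}\approx1$.
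\end{enumerate}
\end{lemma}

\begin{proof}
1. For $\varphi=\phi_k$ or $\tphi_k$, the function $(\LL-\lambda_k)(\chi\varphi)=-(\gamma\chi')'\varphi-2\chi'\gamma\varphi'$ vanishes outside $\omega$ and has norm $\lesssim1$.

2. On $J$, the function $h$ coincides with a solution $\varphi=a\phi_k+b\tphi_k$ of the homogeneous equation. Here $b=\varphi(0)$ and $ac_k=(\gamma\varphi')(0)$, so the bound follows from \eqref{eq:gron} with $x'\in J$ and from \eqref{eq:sob}. If $J$ contains $0$ or $\pi$, then $\varphi$ and $\phi_k$ have a common zero and are proportional.

3. Take a cut-off with $\chi(0)=1$ and $\chi(\pi)=0$, and let $g=(\LL-\lambda_k)(\chi\tphi_k)$. Green's formula gives $(g,\phi_k)=-c_k$. By the computation in point 1, $|c_k|\le\|g\|\,\|\phi_k\|_{L^2(\omega)}\lesssim\|\phi_k\|_{L^2(\omega)}\le 1$.
\end{proof}

Biorthogonal families are the basic tool of the moment method \cite{fr}. The following construction combines Kramer's sampling functions \cite{kramer} with the Gevrey series of the flatness approach \cite{mrr}. It needs no gap estimate on the eigenvalues.

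\begin{lemma}\label{lem:r}
Let $\tau>0$. There are functions $r_k\in C^1(\R)$, supported in $[0,\tau]$, such that $\widehat r_k(\lambda_j)=\delta_{jk}$ and $\|r_k\|_{C^1}\lesssim1$.
\end{lemma}

\begin{proof}
Let $s(\cdot,z)$ solve $\LL s=zs$ with $s(0)=0$ and $(\gamma s')(0)=1$. It is entire in $z$, and $s(\cdot,\lambda_j)=\phi_j/c_j$. Hence
\[
E_k(z)=c_k\int_0^\pi s(x,z)\phi_k(x)\,dx=\sum_{n\ge0}a_{k,n}(z-\lambda_k)^n
\]
satisfies $E_k(\lambda_j)=\delta_{jk}$. By \eqref{eq:gron}, $|E_k(\lambda_k+z)|\le M_ke^{C\sqrt{|z|}}$ with $M_k\lesssim1$. Cauchy's inequality on $|z|=n^2$ gives $|a_{k,n}|\le M_ke^{Cn}/n!^2$.

Let $\rho$ be the multiple of $\one_{(0,\tau)}(t)\exp(-t^{-2}-(\tau-t)^{-2})$ with integral $1$. For $0<t<\tau$, Cauchy's inequality on the disc of centre $t$ and radius $d/4$, where $d=\min(t,\tau-t)$, gives the usual bound
$|\rho^{(n)}(t)|\le Cn!\,(4/d)^ne^{-1/(2d^2)}\le C4^nn!^{3/2}$. Therefore
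\[
r_k(t)=e^{-\lambda_kt}\sum_{n\ge0}(-1)^na_{k,n}\rho^{(n)}(t)
\]
converges in $C^1$, with norm at most $C\lambda_kM_k$. Integrating each term by parts, we find $\widehat r_k(z)=E_k(z)\,\widehat\rho(z-\lambda_k)$, and $\widehat\rho(0)=1$.
\end{proof}

\subsection{Useful tools: trajectories of the first equation}

Testing \eqref{eq:S} against $e^{\lambda_jt}\phi_j$ on $(0,T)$ gives
\begin{align}
e^{\lambda_jT}(y_1(T),\phi_j)&=(y_1^0,\phi_j)+(\widehat v(\lambda_j),\phi_j),\label{eq:m1}\\
e^{\lambda_jT}(y_2(T),\phi_j)&=(y_2^0,\phi_j)-(\widehat y_1(\lambda_j),G_j).\label{eq:m2}
\end{align}
The first identity yields the null controllability of a single equation. For measurable coefficients this result is due to Alessandrini and Escauriaza \cite{ae}. We use the standard control of the moment method; see \cite{boyer}.

\begin{lemma}\label{lem:scalar}
Let $\tau>0$ and $f\in L^2(0,\pi)$. Some control $w$ with $\|w\|\le C\|f\|$ steers the first equation of \eqref{eq:S} from $f$ to $0$ in time $2\tau$.
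\end{lemma}

\begin{proof}
Take
\[
w(t)=-\sum_ke^{-\lambda_k\tau}(f,\phi_k)\,r_k(t-\tau)\,\frac{\one_\omega\phi_k}{\|\phi_k\|_{L^2(\omega)}^2}.
\]
By Lemmas \ref{lem:H} and \ref{lem:r}, the $k$-th term has norm at most $Ce^{-\lambda_k\tau/2}\|f\|$. Since $(\widehat w(\lambda_j),\phi_j)=-(f,\phi_j)$ for all $j$, we conclude by \eqref{eq:m1}.
\end{proof}

\begin{definition}
A \emph{loop} on $[0,T]$ is a solution $u$ of the first equation of \eqref{eq:S}, for some control $v$, such that $u(0)=u(T)=0$.
\end{definition}

The next proposition is the key step.

\begin{proposition}\label{prop:loop}
Let $T>0$.
\begin{enumerate}
\item If $u$ is a loop on $[0,T]$ with control $v$, then $\widehat u(\lambda_k)\in H_k$ and $\|\widehat u(\lambda_k)\|_k\le Ce^{\lambda_kT}\|v\|$.
\item Conversely, for every $h\in H_k$ there is a loop $u$ on $[0,T]$ such that $\widehat u(\lambda_j)=\delta_{jk}h$ for all $j$, and whose control satisfies $\|v\|\lesssim\|h\|_k$.
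\end{enumerate}
\end{proposition}

\begin{proof}
1. Multiplying the equation by $e^{\lambda_kt}$ and integrating in time gives $(\LL-\lambda_k)\widehat u(\lambda_k)=\widehat v(\lambda_k)$, which vanishes outside $\omega$. The bound follows, since $\|u\|\le C\|v\|$.

2. Let $\tau=T/3$, take $r_k$ from Lemma~\ref{lem:r}, and set $\sigma=r_k'+\lambda_kr_k$. The natural candidate $r_k(t)h$ satisfies
\[
(\partial_t+\LL)(r_kh)=r_k\,(\LL-\lambda_k)h+\sigma h,
\]
and only the last term fails to be a control. To remove it, let $U$ be the trajectory from $h$ to $0$ given by Lemma~\ref{lem:scalar}, and $w$ its control. Extended by zero outside $[0,2\tau]$, they satisfy $(\partial_t+\LL)U=w+\delta_{t=0}\,h$ on $\R$. With $*$ denoting convolution in time,
\[
u=r_kh-\sigma*U\qquad\text{solves}\qquad(\partial_t+\LL)u=r_k\,(\LL-\lambda_k)h-\sigma*w=:v .
\]
The function $v$ is a control with $\|v\|\lesssim\|h\|_k$, and $u\in C^0(\R;H^1_0)$ is supported in $[0,T]$. So $u$ is a loop. Finally $\widehat\sigma(\lambda_j)=(\lambda_k-\lambda_j)\widehat r_k(\lambda_j)=0$ for \emph{every} $j$, whence $\widehat u(\lambda_j)=\widehat r_k(\lambda_j)h=\delta_{jk}h$.
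\end{proof}

\section{Approximate controllability}\label{sec:AC}

\subsection{Existing results}

For $p=0$, Boyer and Olive \cite{bo} characterized approximate controllability by integrals over the components of $K$. Dupouy \cite[Theorem 3.2]{dupouy} extended their criterion to first order coupling. Both use the Fattorini--Hautus test and a unique continuation theorem. Here Proposition~\ref{prop:loop} replaces these two tools.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{th:AC}
Let $\omega$ be any non-empty open set and $T>0$. System \eqref{eq:S} is approximately controllable at time $T$ if and only if $m_k>0$ for all $k$.
\end{theorem}

\begin{proof}
($\Leftarrow$) It suffices to show that the space of states attainable from $0$ is dense. Choose $h\in H_k$ with $(h,G_k)\ne0$. By \eqref{eq:m2}, the loop of Proposition~\ref{prop:loop} leads to a non-zero multiple of $(0,\phi_k)$. By \eqref{eq:m1}, the control $r_k(t)\one_\omega\phi_k$, with $\tau=T$, leads to a state whose first component is a non-zero multiple of $\phi_k$. As $k$ varies, these states span a dense subspace.

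($\Rightarrow$) Fix $k$ and $\eta>0$, and steer $(0,\phi_k)$ to a state of norm at most $\eta$ at time $T$. Continue with the control of Lemma~\ref{lem:scalar}, so that $y_1(T+2)=0$ and $\|y_2(T+2)\|\le C\eta$. Then $y_1$ is a loop on $[0,T+2]$, so $h=\widehat y_1(\lambda_k)\in H_k$. By \eqref{eq:m2}, $|1-(h,G_k)|\le Ce^{\lambda_k(T+2)}\eta$. For small $\eta$ this forces $(h,G_k)\neq0$.
\end{proof}

We recover the criterion of \cite[Theorem 3.2]{dupouy}, under an assumption on $\omega$ that cannot be dropped (see Section~\ref{sec:ex}). This corollary is not needed for Theorem~\ref{th:main}.

\begin{corollary}\label{cor:AC}
Assume that the one-point components of $K$ form a null set, as is the case when $\omega$ has finitely many components. Then \eqref{eq:S} is approximately controllable if and only if $\NN_k(G_k)\ne0$ for every $k$ such that $G_k=0$ in $\omega$.
\end{corollary}

\begin{proof}
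If $G_k=0$ in $\omega$ and $\NN_k(G_k)=0$, then Lemma~\ref{lem:H} gives $(h,G_k)=\sum_{|J|>0}\int_JhG_k=0$ for all $h\in H_k$. So $m_k=0$.

Conversely, let $m_k=0$. For $\alpha<\beta$ in $\overline\omega$, the function $\one_{(\alpha,\beta)}$ is a bounded a.e.\ limit of cut-offs vanishing at $0$ and $\pi$. By Lemma~\ref{lem:H}, $\int_\alpha^\beta G_k\phi_k=\int_\alpha^\beta G_k\tphi_k=0$. For the first integral the cut-offs need not vanish at the boundary, so $\alpha=0$ and $\beta=\pi$ are also allowed. Taking $[\alpha,\beta]\subset\omega$ shows that $G_k=0$ in $\omega$, since the zeros of $\phi_k$ are isolated. Taking for $[\alpha,\beta]$ the components of $K$ shows that $\NN_k(G_k)=0$.
\end{proof}

\section{Null controllability}\label{sec:NC}

\subsection{Known results}

For $\LL=-\partial_x^2$ and an interval $\omega$ disjoint from the coupling region, the minimal time was found by Ammar Khodja, Benabdallah, Gonz\'alez-Burgos and de Teresa \cite{akbgt} when $p=0$, and by Duprez \cite{duprez} with a first order term. Boyer and Morancey \cite{bm} obtained \eqref{eq:T0} for $p=0$, and the proof in \cite{dupouy} relies on their spectral estimates. For $\LL=-\partial_x^2$, $p=0$ and an interval $\omega$, Lhachemi, Prieur and Tr\'elat \cite{lpt} recently recovered the minimal time from a description of the null controllable data. Theorem~\ref{th:NC} below can be viewed as a counterpart, on the side of the controlled system, of the quantitative Fattorini--Hautus test of \cite{akbgm}.

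\subsection{The minimal time for an arbitrary control domain}

\begin{theorem}\label{th:NC}
Let $\omega$ be any non-empty open set, with no condition on the supports of $p$ and $q$. If $m_k>0$ for all $k$, then the minimal null control time of \eqref{eq:S} is
\[
T_*=\limsup_{k\to\infty}\frac{-\ln m_k}{\lambda_k}.
\]
\end{theorem}

\begin{proof}
Note that $T_*\ge0$, because $m_k\le\|G_k\|\lesssim1$.
\begin{itemize}
\item Let $T>T_*$, and write $T=S+3\tau$ with $S>T_*$ and $\tau>0$. Bring $y_1$ to zero in time $2\tau$ by Lemma~\ref{lem:scalar}, then apply no control during a time $S$. The state is now $(0,\sum_kb_k\phi_k)$, with $|b_k|\le Ce^{-\lambda_kS}\|y^0\|$.

Choose $h_k\in H_k$ with $(h_k,G_k)=1$ and $\|h_k\|_k\le2/m_k$. Let $v_k$ be the control of the loop on $[0,\tau]$ that Proposition~\ref{prop:loop} associates with $h_k$. By \eqref{eq:m2}, $v_k$ steers $(0,\phi_k)$ to $0$ in time $\tau$. Since $\|v_k\|\lesssim1/m_k\lesssim e^{\lambda_kT_*}$ and $S>T_*$, the series $\sum_kb_kv_k$ converges in $L^2$. Its sum steers $(0,\sum_kb_k\phi_k)$ to $0$ in the remaining time $\tau$.

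\item Suppose that \eqref{eq:S} is null controllable at time $T$. The pairs $(y^0,v)$ with $y(T)=0$ form a closed subspace that projects onto $L^2(0,\pi)^2$. By the open mapping theorem, every $y^0$ has a null control with $\|v\|\le C\|y^0\|$. Take $y^0=(0,\phi_k)$. Then $y_1$ is a loop, and \eqref{eq:m2} and Proposition~\ref{prop:loop} give
\[
1=(\widehat y_1(\lambda_k),G_k)\le Cm_ke^{\lambda_kT}.
\]
Hence $T\ge T_*$.\qedhere
\end{itemize}
\end{proof}

\subsection{The explicit formula}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Theorems \ref{th:AC} and \ref{th:NC}, it is enough to show that
\[
m_k\approx\NN_k(G_k)\approx\NN_k(F_k).
\]
By assumption, $G_k=0$ in $\omega$ and $K$ has finitely many components $J$.

For $h\in H_k$ we have $(h,G_k)=\sum_J\int_JhG_k$, so point 2 of Lemma~\ref{lem:H} gives $m_k\lesssim\NN_k(G_k)$. For each $J$, fix a cut-off $\chi_J$ equal to $1$ on $J$, to $0$ on the other components, and to $0$ at $0$ and $\pi$ if $J$ is interior. Then $\int_JG_k\varphi=(\chi_J\varphi,G_k)$ for $\varphi=\phi_k,\tphi_k$, so point 1 gives $\NN_k(G_k)\lesssim m_k$.

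Next, $F_k+G_k=I_k\phi_k$ implies $|\NN_k(F_k)-\NN_k(G_k)|\le|I_k|\,\NN_k(\phi_k)\lesssim|I_k|$. Moreover $(G_k,\phi_k)=I_k$, $(F_k,\phi_k)=0$, and $F_k=I_k\phi_k$ in $\omega$. Thus
\[
I_k=\sum_J\int_JG_k\phi_k,\qquad I_k\|\phi_k\|^2_{L^2(\omega)}=-\sum_J\int_JF_k\phi_k .
\]
With point 3 of Lemma~\ref{lem:H}, these identities give $|I_k|\lesssim\min\{\NN_k(G_k),\NN_k(F_k)\}$. Hence $\NN_k(G_k)\approx\NN_k(F_k)$.
\end{proof}

\subsection{A particular case with infinitely many components}\label{sec:ex}

\begin{proposition}
Theorem~\ref{th:main} and Corollary~\ref{cor:AC} both become false if their assumption on the components is removed.
\end{proposition}

\begin{proof}
Take $\LL=-\partial_x^2$ and $p=0$, so that $\lambda_k=k^2$ and $\phi_k^2=(1-\cos2kx)/\pi$. Let $Z\subset(\pi/2,\pi)$ be a Cantor set of positive measure, and $\omega=(\pi/2,\pi)\setminus Z$. The components of $K$ are $[0,\pi/2]$ and the points of $Z$. The numbers $\mu_k=\int_Z\phi_k^2$ are positive and tend to $|Z|/\pi$. The function
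\[
q=\one_Z+\one_{\pi-Z}-\one_{(0,\pi/2)}\sum_{j\ge1}e^{-j^2}\cos2jx
\]
is supported in $K$, and
\[
\int_0^{\pi/2}q\phi_k^2=\mu_k+\frac{e^{-k^2}}4,\qquad
I_k=2\mu_k+\frac{e^{-k^2}}4,\qquad
\NN_k(F_k)=\Big|\frac{I_k}2-\int_0^{\pi/2}q\phi_k^2\Big|=\frac{e^{-k^2}}8 .
\]
So \eqref{eq:T0} would give $T_0=1$. But $\phi_k\in H_k$ and $\|\phi_k\|_k=1$, so $m_k\ge I_k\ge2\inf_j\mu_j>0$. By Theorem~\ref{th:NC} the minimal time is $0$.

For $q=\one_Z$ we have $G_k=0$ in $\omega$ and $\NN_k(G_k)=0$. Yet $m_k\ge\mu_k>0$, so the system is approximately controllable.
\end{proof}

\begin{remark}\label{rk:psi}
The other meaning of $\psi_{\lambda_k}$ in \cite{dupouy} is the Dirichlet solution of $(\LL-\lambda_k)\psi=F_k$ that is orthogonal to $\phi_k$ in $L^2(\omega)$. With this function in place of $\tphi_k$, the quantity $\NN_k(F_k)$ would no longer detect uncontrollable modes. Indeed, take $\LL=-\partial_x^2$, $\omega=(0,\pi)\setminus[1,2]$, $p=0$ and $q=(\psi''+\psi)/\phi_1$, where $0\ne\psi\in C_c^\infty(1,2)$. Integration by parts gives $m_1=I_1=0$. However $\psi_{\lambda_1}=\psi$, and $\int_1^2F_1\psi=\int_1^2(\psi'^2-\psi^2)>0$ by Poincar\'e's inequality.
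\end{remark}

\end{document}
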